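# Resistance of the ridge-regularized Hotelling's $T^2$ test to adversarial outliers in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations an adversary may replace before the ridge-regularized Hotelling's $T^2$ test is affected, when the dimension is proportional to the sample size $n$. One replacement destroys its power. For Gaussian data and a fixed regularization parameter, its level survives $o(\sqrt n/\log n)$ replacements, and the worst-case size is found exactly at the scale $\sqrt n/\log n$.

We then construct a statistic, computable in polynomial time, that recovers the uncontaminated test statistic from data with $k=o(\sqrt n)$ replacements. Recovery holds under the null hypothesis and under local alternatives, uniformly over a compact range of regularization parameters, for a class of symmetric sub-Gaussian distributions with unknown bounded covariance. No statistic has this property unless $k=o(\sqrt n)$. In the same model and for every $k=o(n)$, the detection boundary for the squared mean difference is shown to be of order $(k+\sqrt n)/n$, without logarithmic factors.

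## 1 Introduction

This paper concerns the comparison of two mean vectors when the dimension $p$ is proportional to the total sample size $n$ and some observations cannot be trusted. In this regime Hotelling's $T^2$ is either undefined or loses power (Bai and Saranadasa, 1996). Chen et al. (2011) repaired it with a ridge penalty. Li, Aue, Paul, Peng and Wang (2016), henceforth LAPPW, developed the two-sample regularized statistic (RHT), a rule for choosing the penalty, and a test that combines several penalties (ARHT). They chose the name "adaptable" partly because "robust" already has a technical meaning. We ask whether their test is robust in that meaning and, where it is not, whether robustness has to cost power.

The number of observations needed to reverse a test is a classical object (Ylvisaker, 1977; He, Simpson and Portnoy, 1990), revisited by Ke and Avella Medina (2026). Feng, Zhou and Wang (2026) adapted RHT to elliptical distributions, where outliers come from heavy tails and not from an adversary.

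A second line of work allows adversarial replacements and aims at rates. For one Gaussian sample with identity covariance, Narayanan (2022) and Canonne et al. (2023) determined the sample complexity up to polylogarithmic factors, the latter with a polynomial-time test. For $p\asymp n$ and $k$ replacements, their result places the boundary for the squared mean at $(k+\sqrt n)/n$, up to such factors. Schrab and Kim (2025) showed how to calibrate permutation tests under replacements whenever the statistic has bounded sensitivity, and obtained optimal rates in kernel distances. These results do not cover RHT, which has unbounded sensitivity, and they do not give exact asymptotic power. Nor can the problem be reduced to identity covariance, since the covariance cannot in general be estimated consistently in operator norm when $p\asymp n$.

Our first contribution is the exact breakdown behavior of RHT at a fixed penalty for Gaussian data. Its level turns out to be far more resistant than its power, and fails at the scale $\sqrt n/\log n$.

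The second and main contribution is a resistant version of the whole ridge path. RHT is a function of the minimized objective in a ridge regression of the group labels on the data. We replace the squared loss by a bounded one and center by permutation. For symmetric sub-Gaussian data and local alternatives, the result differs by $o_P(1)$ from the statistic that would have been computed from the clean data, whatever is done to $o(\sqrt n)$ observations. Robustness therefore costs no asymptotic power. The range $o(\sqrt n)$ is best possible.

Finally, the same objective gives a test with finite-sample level under contamination which attains the boundary $(k+\sqrt n)/n$ for $k=o(n)$. Within the proportional regime, this removes both the logarithmic factors and the known covariance from the results quoted above.

Section 2 treats the breakdown of RHT and Section 3 introduces the resistant statistic. Section 4 deals with calibration and the detection boundary. Section 5 contains a discussion. Proofs are in Section 6, and the standard tools they use are stated in the Appendix.

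## 2 Breakdown of the regularized Hotelling's $T^2$ test

### 2.1 Two-sample RHT under contamination

Let $X$ be the $n\times p$ data matrix. Its rows are $x_i=\mu_1+z_i$ for $i\le n_1$ and $x_i=\mu_2+z_i$ for the remaining $n_2=n-n_1$ indices. We test $H_0\colon\mu=0$, where $\mu=\mu_1-\mu_2$. The following conditions are used.

- **C1.** $n_1/n\to\kappa\in(0,1)$ and $\gamma_n=p/n\to\gamma\in(0,\infty)$.
- **C2.** The $z_i$ are independent copies of $\Sigma^{1/2}(u(N_1),\dots,u(N_p))^T$, with $N_j$ independent standard normal and $\sup_p\|\Sigma\|<\infty$. The fixed function $u$ is odd, has bounded continuous first and second derivatives, and satisfies $\mathbb E u(N_1)^2=1$.
- **C3.** The spectral distribution $H_p$ of $\Sigma$ satisfies $\sqrt n\|H_p-H\|_\infty\to0$ for some distribution $H$ not concentrated at zero, and $\sqrt n|\gamma_n-\gamma|\to0$.

This is the model of LAPPW with symmetric coordinates, and it includes Gaussian data. Fix $\Lambda=[\underline\lambda,\overline\lambda]\subset(0,\infty)$. With $S_n$ the pooled sample covariance matrix, put

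$$
\mathrm{RHT}(\lambda)=\frac{n_1n_2}{n}(\bar x_1-\bar x_2)^T(S_n+\lambda I_p)^{-1}(\bar x_1-\bar x_2),\qquad
e_j=\frac{\lambda^j}{p}\operatorname{tr}(S_n+\lambda I_p)^{-j},
$$

$$
\hat t=1-\gamma_n(1-e_1),\qquad \hat\Theta_1=\frac{1-e_1}{\hat t},\qquad
\hat\Theta_2=\frac{1-e_1}{\hat t^{\,3}}-\frac{e_1-e_2}{\hat t^{\,4}} .
$$

Under C1–C3, the quantities $\hat t,\hat\Theta_1,\hat\Theta_2$ converge in probability, uniformly on $\Lambda$, to positive continuous functions $t,\Theta_1,\Theta_2$. The RHT test rejects when

$$
T(\lambda;X)=\frac{\mathrm{RHT}(\lambda)-p\hat\Theta_1}{(2p\hat\Theta_2)^{1/2}}
$$

exceeds the upper normal $\alpha$-quantile $\xi_\alpha$. LAPPW (Theorems 2.1, 3.1 and 5.1) show that $T(\lambda;X)\Rightarrow\mathcal N(0,1)$ under $H_0$. They also show that the power tends to

$$
\Phi\big(-\xi_\alpha+\kappa(1-\kappa)\,q_\lambda\,(2\gamma\Theta_2)^{-1/2}\big)
\quad\text{if}\quad \sqrt n\,\mu^T(t\Sigma+\lambda I_p)^{-1}\mu\to q_\lambda. \tag{2.1}
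$$

For $k=k_n\ge1$, let $\mathcal N_k(X)$ be the set of matrices that differ from $X$ in at most $k$ rows. The statistician observes some $X'\in\mathcal N_k(X)$, chosen by an adversary who knows $X$. Probabilities of events involving all $X'$ are understood as outer or inner probabilities where necessary.

### 2.2 Worst-case power and size

The power has no resistance at all. A single replacement can make the two sample means equal, so that $\mathrm{RHT}(\lambda)=0$ for every $\lambda$, whatever the value of $\mu$. The level behaves differently.

**Theorem 2.1.** *Suppose that C1–C3 and $H_0$ hold, that the data are Gaussian, and that $k\log n/\sqrt n\to c_*\in[0,\infty)$. Then, for each fixed $\lambda>0$,*

$$
\sup_{X'\in\mathcal N_k(X)}T(\lambda;X')=T(\lambda;X)+c_*\,t(\lambda)\{\gamma\Theta_2(\lambda)/2\}^{1/2}+o_P(1).
$$

*In particular, the worst-case size tends to $\Phi(-\xi_\alpha+c_*t\{\gamma\Theta_2/2\}^{1/2})$.*

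**Remark 2.1.** By monotonicity in $k$, the worst-case size tends to one if $k\log n/\sqrt n\to\infty$. For $\Sigma=I_p$, $\gamma=1$ and $\lambda=1/2$, the shift in the theorem is $c_*/\sqrt6$. The proof shows that the damage is done by deleting the clean observations with the largest residuals. The inserted observations need only be harmless.

## 3 Resistant RHT

### 3.1 Recovery of the ridge path

Code the groups by $g_i=(n_2/n_1)^{1/2}$ for $i\le n_1$ and $g_i=-(n_1/n_2)^{1/2}$ otherwise. Then $\mathbf 1^Tg=0$ and $|g|^2=n$. For $M\ge2$, let $\psi_M$ be the odd function with

$$
\psi_M(r)=r\quad(0\le r\le M),\qquad \psi_M(r)=\{M-(r-M)/M\}_+\quad(r>M),
$$

and let $\rho_M(r)=2\int_0^r\psi_M$. This is a redescending loss of the type introduced by Hampel (1974). Its supremum is $\bar\rho=M^2+M^3$, and the slope of $\psi_M$ lies in $[-1/M,1]$. Set $\rho_\infty(r)=r^2$. With $\ell=(n-2)\lambda$ and $y\in\mathbb R^n$, define

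$$
F_M(X,y)=\inf_{b\in\mathbb R,\ \beta\in\mathbb R^p}\ \sum_{i=1}^n\rho_M(y_i-b-x_i^T\beta)+\ell|\beta|^2 .
$$

Two facts motivate this definition. The Sherman–Morrison formula gives

$$
F_\infty(X,g)=\frac{n}{1+\mathrm{RHT}(\lambda)/(n-2)}, \tag{3.1}
$$

and boundedness of the loss gives

$$
|F_M(X',y)-F_M(X,y)|\le k\bar\rho\qquad\text{for all }X'\in\mathcal N_k(X). \tag{3.2}
$$

Let $y^1,\dots,y^B$ be independent uniform random permutations of $g$, drawn independently of $X$. With $\hat\sigma^2=2p\hat\Theta_2\hat t^{\,4}$, the *resistant RHT statistic* is

$$
T^M(\lambda;X')=\frac{1}{\hat\sigma}\Big\{\frac1B\sum_{j=1}^BF_M(X',y^j)-F_M(X',g)\Big\},
$$

where every ingredient is computed from $X'$.

**Theorem 3.1.** *Suppose that C1–C3 hold and that $|\mu|^2=O(n^{-1/2})$. If $M\to\infty$, $B\to\infty$ and $kM^3=o(\sqrt n)$, then*

$$
\sup_{X'\in\mathcal N_k(X)}\ \sup_{\lambda\in\Lambda}\ |T^M(\lambda;X')-T(\lambda;X)|\ \xrightarrow{P}\ 0 .
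$$

Any $k=o(\sqrt n)$ is covered, for example by $M=(\sqrt n/k)^{1/4}$. The test that rejects when $T^M(\lambda;X')>\xi_\alpha$ thus has asymptotic level $\alpha$ and the power (2.1) against every adversary, even one who sees the permutations.

It is essential that $M$ may diverge arbitrarily slowly, since this is what removes the logarithm. For such $M$ there is no reason for $F_\infty-F_M$ to be $o(\sqrt n)$. The proof shows instead that, up to $o_P(\sqrt n)$, this difference is a constant that depends neither on $\mu$ nor on the permutation. The centering therefore cancels it.

ARHT maximizes $T$ over the penalties selected for three canonical priors. The first two penalties maximize $e_1/(\lambda\hat\Theta_2^{1/2})$ and $\hat\Theta_1/\hat\Theta_2^{1/2}$, respectively. The criterion for the third has a nondecreasing limit (LAPPW, Proposition 9.6), so we set $\hat\lambda_3=\lambda_3=\overline\lambda$.

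**Corollary 3.1.** *Assume the conditions of Theorem 3.1. Suppose that the limits of the first two criteria have unique maximizers $\lambda_1,\lambda_2$ on $\Lambda$, and let $\hat\lambda_1,\hat\lambda_2$ be selected from $X'$. Then*

$$
\sup_{X'\in\mathcal N_k(X)}\Big|\max_{j\le3}T^M(\hat\lambda_j;X')-\max_{j\le 3}T(\lambda_j;X)\Big|\xrightarrow{P}0 .
$$

The interval $\Lambda$ has to be fixed here. Endpoints based on $\operatorname{tr}S_n$ or $\|S_n\|$ can be moved arbitrarily far by one outlier.

The next result shows that the range of $k$ cannot be enlarged.

**Theorem 3.2.** *Suppose that C1–C3 and $H_0$ hold, and fix $\lambda>0$. If $k/\sqrt n\not\to0$, then no sequence of statistics $\tilde T$, randomized or not, satisfies $\sup_{X'\in\mathcal N_k(X)}|\tilde T(X')-T(\lambda;X)|\xrightarrow{P}0$.*

### 3.2 Computation

The objective defining $F_M$ is not convex. It becomes convex on the relevant set after the spectral filter of algorithmic robust statistics is applied (see Diakonikolas and Kane, 2023).

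**Algorithm 3.1.**

1. Start with weights $\omega_i=1$. Write $\check x_i$ for $x_i'$ minus the current weighted mean, and $S_\omega=\sum_i\omega_i\check x_i\check x_i^T$.
2. While $\|S_\omega\|>n\sqrt M$, take a leading unit eigenvector $v$ and put $\tau_i=(v^T\check x_i)^2$. Multiply each positive $\omega_i$ by $1-\tau_i/\max_{j:\omega_j>0}\tau_j$.
3. Minimize $\sum_i\omega_i\rho_M(y_i-b-\check x_i^T\beta)+\ell|\beta|^2$ over $\{|b|\le M^{1/3},\ \ell|\beta|^2\le n\}$ by projected gradient descent.

**Proposition 3.1.** *Suppose that C1 and C2 hold, $|\mu|=O(1)$, $M\to\infty$ and $kM^3=o(n)$. With probability tending to one, the following holds for all $X'\in\mathcal N_k(X)$, all $\lambda\in\Lambda$ and all permutations $y$ of $g$. After at most $n$ filtering steps and $O(\sqrt M\log n)$ gradient steps, the algorithm returns a value within $2k\bar\rho+1$ of $F_M(X',y)$.*

Under the conditions of Theorem 3.1 this error is $o(\sqrt n)$. The theorem and its corollary therefore hold for the computed statistic.

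## 4 Calibration and the detection boundary

Property (3.2) allows the margin of Schrab and Kim (2025) to be used. Fix $\lambda>0$ and an integer $B\ge1/\alpha-1$, and reject $H_0$ if

$$
1+\#\{j\le B\colon F_M(X',y^j)\le F_M(X',g)+2k\bar\rho\}\le\alpha(B+1). \tag{4.1}
$$

**Theorem 4.1.**

(a) *If the rows of $X$ are exchangeable, then for all $n,p,k,M$ the probability that (4.1) holds for some $X'\in\mathcal N_k(X)$ is at most $\alpha$.*

(b) *Suppose that C1 and C2 hold, $\delta_n\to0$ and $n\delta_n^2/(k+\sqrt n)\to\infty$. Choose $M\to\infty$ with $kM^3=o(n\delta_n^2)$. Then, uniformly over $|\mu|\ge\delta_n$, the probability that (4.1) holds for every $X'\in\mathcal N_k(X)$ tends to one.*

(c) *Suppose that C1 holds, the data are Gaussian with $\Sigma=I_p$, and $n\delta_n^2=o(k+\sqrt n)$. If a test $\phi$ satisfies $\mathbb E\sup_{X'\in\mathcal N_k(X)}\phi(X')\le\alpha$ under $H_0$, then $\inf_{|\mu|=\delta_n}\mathbb E_\mu\phi(X)\le\alpha+o(1)$.*

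Part (a) is the argument of Schrab and Kim. Part (c) is a form, free of logarithms, of the lower bound of Narayanan (2022) in this regime. The main new assertion is (b). By (c), when $k/\sqrt n\to\infty$ no test with a resistant level can detect all alternatives of the size considered in (2.1), even if no contamination actually occurs.

## 5 Discussion

Three scales govern contamination of the ridge-regularized test: one observation for its power, $\sqrt n/\log n$ for its level in the Gaussian case, and $\sqrt n$ for what can be recovered by any method.

Several questions remain open. For $k$ of exact order $\sqrt n$, we do not know the best attainable power. Symmetry of the observations is used only to center one linear form in Lemma 6.3, and may be unnecessary. The results are confined to $p\asymp n$ and require an upper bound on $k$. Apart from Theorem 4.1(a) they are asymptotic, and the choice of $M$ in moderate samples has not been studied.

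## 6 Proofs of the main results

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $M$, $\lambda\in\Lambda$ or the permutation $y$ of $g$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_4$ for the $\ell_4$ norm and $\|\cdot\|$ for the operator norm.

All statistics are translation invariant, so we may take

$$
X=Z+g\nu^T,\qquad \nu=(n_1n_2)^{1/2}\mu/n,
$$

where $Z$ has rows $z_i$. Put $J=I_n-\mathbf 1\mathbf 1^T/n$ and

$$
A(X)=J-JX(X^TJX+\ell I_p)^{-1}X^TJ .
$$

Then $F_\infty(X,y)=y^TAy$, the least-squares residual vector is $Ay$, and $\partial_\lambda A=A(J-A)/\lambda$. Moreover,

$$
\frac{\ell}{\ell+\|X\|^2}\,J\preceq A\preceq J .
$$

Since $X^TJX-(n-2)S_n$ has rank at most one, interlacing gives

$$
\Big|\frac{n\operatorname{tr}A}{n-1}-n\hat t\Big|\le2,\qquad \frac{\operatorname{tr}A^2}{n}-\hat t^{\,2}=\gamma_n\hat\Theta_2\hat t^{\,4}+O(1/n). \tag{6.1}
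$$

Writing $F=F_\infty(X,g)$, we obtain from (3.1) and $p\hat\Theta_1=n(1/\hat t-1)$ that

$$
T(\lambda;X)=\frac{n\hat t}{F}\cdot\frac{n\hat t-F}{\hat\sigma}-\frac{2\hat t^{\,2}(n/F-1)}{\hat\sigma}. \tag{6.2}
$$

By tool (T1) of the Appendix, replacing $k$ rows changes $e_1$ and $e_2$ by at most $k/p$. Hence, for $k=o(n)$, the convergence of $\hat t$, $\hat\Theta_1$, $\hat\Theta_2$ and $\hat\sigma/\sqrt n$ is uniform over $X'\in\mathcal N_k(X)$.

### 6.1 Proof of Theorem 2.1

Let $r=Ag$. For a set $\mathcal D$ of $k$ indices, the least-squares problem without these rows has minimum

$$
\min_{\operatorname{supp}v\subset\mathcal D}(g-v)^TA(g-v)=F-r_{\mathcal D}^TA_{\mathcal D\mathcal D}^{-1}r_{\mathcal D}.
$$

Invertibility of $A_{\mathcal D\mathcal D}$ follows from $A\succeq c(X)J$ with $c(X)>0$ and $k<n$. No replacement of the rows in $\mathcal D$ can give a smaller minimum. The fitted slope of the reduced problem is almost surely nonzero, so there are replacements that it fits exactly. Therefore

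$$
F-\min_{X'\in\mathcal N_k(X)}F_\infty(X',g)=\max_{|\mathcal D|=k}r_{\mathcal D}^TA_{\mathcal D\mathcal D}^{-1}r_{\mathcal D}. \tag{6.3}
$$

Under the Gaussian null hypothesis, the law of $A$ is invariant under conjugation by orthogonal matrices fixing $\mathbf 1$. Condition on the eigenvalues and apply (T2). For a fixed unit vector $v$ and $j=1,2$, the form $v^TA^jv$ is within $\varepsilon$ of $|Jv|^2\operatorname{tr}A^j/(n-1)$, except with probability $2e^{-cn\varepsilon^2}$. Together with (6.1), this gives

$$
F/n\xrightarrow{P}t,\qquad |r|^2/n-(F/n)^2\xrightarrow{P}\gamma\Theta_2t^4 .
$$

A $k$-sparse unit vector has $|Jv|^2\ge1-k/n$. A union bound over $1/4$-nets of all coordinate spheres, which contain at most $\binom nk9^k=e^{o(n)}$ points, then gives

$$
\max_{|\mathcal D|=k}\|A_{\mathcal D\mathcal D}-tI_k\|\xrightarrow{P}0 .
$$

Write $r=(F/n)g+r_\perp$. By the same invariance, the direction of $r_\perp$ is uniform in $\{\mathbf 1,g\}^\perp$. We may therefore represent $r$ as

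$$
r_i=\{(\gamma\Theta_2t^4)^{1/2}+o_P(1)\}N_i+O_P(1),
$$

uniformly in $i$, with independent standard normal $N_i$.

The sum of the $k$ largest $N_i^2$ is $O_P(k\log n)$, which settles the case $c_*=0$ below. If $c_*>0$, then $k=n^{1/2+o(1)}$ and this sum equals $\{1+o_P(1)\}k\log n$. Indeed, for small $\varepsilon>0$, the number of $N_i^2$ exceeding $(1-\varepsilon)\log n$ is binomial with mean $n^{(1+\varepsilon)/2+o(1)}\gg k$, while

$$
\mathbb E\sum_i\{N_i^2-(1+\varepsilon)\log n\}_+=n^{(1-\varepsilon)/2+o(1)}=o(k).
$$

In both cases (6.3) equals $c_*\gamma\Theta_2t^3\sqrt n+o_P(\sqrt n)$.

By (3.1), the largest attainable increase of $\mathrm{RHT}(\lambda)$ is thus $c_*\gamma\Theta_2t\sqrt n+o_P(\sqrt n)$. Uniformly in $X'$, the centering $p\hat\Theta_1$ changes by $O_P(k)=o_P(\sqrt n)$, and $\hat\Theta_2$ changes by $o_P(1)$. Division by $(2p\hat\Theta_2)^{1/2}$ completes the proof. ∎

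### 6.2 The bounded-loss objective on clean data

Write $\vartheta=(b,\beta)$ and $\tilde X=(\mathbf 1,X)$, and let $L_X(\vartheta)$ be the objective defining $F_M(X,y)$.

**Lemma 6.1.** *For every $K$ there are $M_0,R,c,C$ with the following property. Suppose that $\|X\|\le K\sqrt n$ and $M_0\le M\le\infty$. Then $L_X$ is $cn$-strongly convex on $\{|\vartheta|\le R\}$, and the interior of this ball contains $\{L_X\le n\}$. The minimizer $\vartheta_M$ is unique. For $\|X^*\|\le K\sqrt n$, and with $a_M=\psi_M(y-\tilde X\vartheta_M)$,*

$$
|\vartheta_M(X,\lambda)-\vartheta_M(X^*,\lambda^*)|\le C\{n^{-1/2}\|X-X^*\|+|\lambda-\lambda^*|\}, \tag{6.4}
$$

$$
\sqrt n\,|\vartheta_M-\vartheta_\infty|+|a_M-a_\infty|\le C\|Ay\|_4^2/M . \tag{6.5}
$$

*Proof.* We have $L_X(0)\le n$. If $L_X(\vartheta)\le n$, then $|\beta|\le C$, so $|y_i-x_i^T\beta|\le C_1$ for at least half of the indices. If $|b|>C_1+2$, these indices alone would contribute at least $2n$. This bounds the sublevel set and determines $R$.

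On the ball, the residual vector has squared norm at most $Cn$. So at most $Cn/M^2\le n/2$ residuals exceed $M$ in absolute value. Let $\mathcal G$ index the others. In the direction $(b',\delta)$, half the second derivative is at least

$$
\sum_{i\in\mathcal G}(b'+x_i^T\delta)^2+\ell|\delta|^2-\frac{Cn}{M}(b'^2+|\delta|^2),
$$

except at finitely many points of any segment. Since

$$
\frac n2\,b'^2\le2\sum_{i\in\mathcal G}(b'+x_i^T\delta)^2+2K^2n|\delta|^2,
$$

strong convexity follows for large $M_0$.

Strong convexity gives $|\vartheta-\vartheta_M|\le|\nabla L_X(\vartheta)|/(cn)$ on the ball, where

$$
\nabla L_X(\vartheta)=-2\tilde X^T\psi_M(y-\tilde X\vartheta)+2\ell(0,\beta).
$$

The function $\psi_M$ is 1-Lipschitz. Evaluating the gradient at the minimizer for $(X^*,\lambda^*)$ therefore proves (6.4). At $\vartheta_\infty$ the gradient is $2\tilde X^T\{r-\psi_M(r)\}$, with $r=Ay$. Since $|r_i-\psi_M(r_i)|\le r_i^2/M$, we obtain (6.5). ∎

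The stationarity equations are

$$
\mathbf 1^Ta_M=0,\qquad X^Ta_M=\ell\beta_M .
$$

By uniqueness of the minimizer, $F_M$ is continuously differentiable where $\|X\|<K\sqrt n$, with

$$
\nabla_XF_M=-2a_M\beta_M^T,\qquad \partial_\lambda F_M=(n-2)|\beta_M|^2 .
$$

By C2, $Z$ is an odd $C$-Lipschitz function of a standard Gaussian array. By (T2) and a net argument, there is a $K_0$ such that the convex set $\mathcal K=\{\|Z\|\le K_0\sqrt n\}$ has probability at least $1-2e^{-n}$. Let $\bar Z$ be the Frobenius projection of $Z$ onto $\mathcal K$. The projection is 1-Lipschitz and odd, and it commutes with row permutations. From now on we take $K=K_0+1$ unless stated otherwise.

With $\tilde Z=(\mathbf 1,Z)$ and $\tilde\nu=(0,\nu)$, define

$$
G=\tilde Z^T\tilde Z+\ell\operatorname{diag}(0,I_p),\qquad w=\tilde ZG^{-1}\tilde\nu,\qquad
q=\tilde\nu^TG^{-1}\tilde\nu=\nu^T(Z^TJZ+\ell I_p)^{-1}\nu .
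$$

**Lemma 6.2.** *We have $\mathbb E\sup_\lambda\|A(Z)y\|_4^4\le Cn$ and $\mathbb E\sup_\lambda\|w\|_4^4\le C|\nu|^4/n^3$.*

*Proof.* Let the subscript $-i$ denote quantities computed without row $i$. The Sherman–Morrison formula gives

$$
|(Ay)_i|\le|y_i-\bar y_{-i}-(z_i-\bar z_{-i})^T\beta_{-i}|,\qquad |w_i|\le|(z_i-\bar z_{-i})^T\delta_{-i}|.
$$

Here $\beta_{-i}$ is the least-squares slope and $\delta_{-i}=((Z^TJZ)_{-i}+\ell I_p)^{-1}\nu$. Both are independent of $z_i$, and they satisfy $|\beta_{-i}|^2\le n/\ell$ and $|\delta_{-i}|\le|\nu|/\ell$.

If $f(\lambda)$ is either of these vectors, then $|f'|\le|f|/\lambda$ and

$$
\sup_\lambda|z_i^Tf|\le|z_i^Tf(\underline\lambda)|+\int_\Lambda|z_i^Tf'|\,d\lambda .
$$

Now use Minkowski's inequality, $\mathbb E(z_i^Tv)^4\le C|v|^4$ for fixed $v$, and $\mathbb E|\bar z_{-i}|^4\le C$. Then sum over $i$. ∎

Put $D=F_\infty-F_M$ and $\bar D(\lambda)=\mathbb E D(\bar Z,g)$. By exchangeability of the rows, $\mathbb ED(\bar Z,y)=\bar D(\lambda)$ for every permutation $y$.

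**Lemma 6.3.** *For $M_0\le M\le\infty$ and every unit vector $v$,*

$$
\mathbb E\sup_\lambda|D(\bar Z,y)-\bar D(\lambda)|^2\le Cn/M,\qquad
\mathbb E\sup_\lambda|v^T\beta_M(\bar Z,y)|\le C(\log n/n)^{1/2}.
$$

*Proof.* The gradient of $D$ in the data matrix is $2(a_M\beta_M^T-a_\infty\beta_\infty^T)$. By (6.5), its Frobenius norm is at most $C\|A(\bar Z)y\|_4^2/M$. Off the event $Z\in\mathcal K$, use $\|Ay\|_4^4\le n^2$. The Poincaré inequality and Lemma 6.2 then give

$$
\operatorname{Var}D(\bar Z,y)\le Cn/M^2 .
$$

By (6.4), $\partial_\lambda D=(n-2)(|\beta_\infty|^2-|\beta_M|^2)$ is $C\sqrt n$-Lipschitz in $\bar Z$. Its variance is therefore at most $Cn$. The first claim follows from (T3) and the Cauchy–Schwarz inequality.

By uniqueness of the minimizer, $\beta_M(-\bar Z,y)=-\beta_M(\bar Z,y)$. Hence $v^T\beta_M$ has mean zero. By (6.4) it is $Cn^{-1/2}$-Lipschitz in $\bar Z$ and $C$-Lipschitz in $\lambda$. Gaussian concentration on a grid of spacing $1/n$ proves the second claim. ∎

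The next lemma shows that a small mean shift has the same leading effect for both losses.

**Lemma 6.4.** *Let $|\nu|\le1$, $M_0\le M\le\infty$ and $s=s(y)=g^TA(Z)y$. Then*

$$
\mathbb E\Big[1_{\{Z\in\mathcal K\}}\sup_\lambda|F_M(X,y)-F_M(Z,y)+s^2q|\Big]\le C\varepsilon_n,
$$

*where $\varepsilon_n=|\nu|(n\log n)^{1/2}+n|\nu|^2(|\nu|+M^{-1/2})$.*

*Proof.* Let $Z\in\mathcal K$. Let $\vartheta_0=(b_0,\beta_0)$ minimize $L_Z$, let $r_0$ be its residual vector, and put $s_0=g^T\psi_M(r_0)$. Then $|s_0|\le Cn$, and (6.5) gives

$$
|s_0-s|\le C\sqrt n\,\|A(Z)y\|_4^2/M. \tag{6.6}
$$

By (6.4), the minimizer of $L_X$ has the form $\vartheta_0+\Delta$ with $|\Delta|\le C|\nu|$. The vector $\Delta^*=s_0G^{-1}\tilde\nu$ obeys the same bound, because $G\succeq cnI$ by Lemma 6.1 with $M=\infty$.

Consider any $\Delta=(b',\delta)$ with $|\Delta|\le C|\nu|$, and put $\tau=\nu^T(\beta_0+\delta)$. Passing from $Z$ to $X$ subtracts $\tau g$ from the residual vector. Since $\psi_M$ is 1-Lipschitz,

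$$
\begin{aligned}
L_X(\vartheta_0+\Delta)&=L_Z(\vartheta_0+\Delta)-2\tau\{s_0+O(n|\nu|)\}+O(n\tau^2)\\
&=L_Z(\vartheta_0+\Delta)-2s_0\tilde\nu^T\Delta+O(n|\nu^T\beta_0|+n|\nu|^3).
\end{aligned}\tag{6.7}
$$

With $h=\tilde Z\Delta$, the stationarity equations give

$$
L_Z(\vartheta_0+\Delta)-F_M(Z,y)=\ell|\delta|^2+\sum_id_i,
$$

where $d_i=\rho_M(r_{0i}-h_i)-\rho_M(r_{0i})+2\psi_M(r_{0i})h_i$. We have $-h_i^2/M\le d_i\le h_i^2$. Moreover, $d_i=h_i^2$ outside the set

$$
E=\{i\colon\max(|r_{0i}|,|h_i|)>M/2\},\qquad |E|\le Cn/M^2 .
$$

Let $Q(\Delta)=\ell|\delta|^2+\sum_id_i-2s_0\tilde\nu^T\Delta$. The upper bound on $d_i$ gives

$$
Q(\Delta^*)\le\Delta^{*T}G\Delta^*-2s_0\tilde\nu^T\Delta^*=-s_0^2q .
$$

For a lower bound, put $h^*=\tilde Z\Delta^*=s_0w$. Apply $x^2\ge2xx^*-x^{*2}$ to the coordinates of $\delta$ and to the $h_i$ with $i\notin E$. This yields

$$
\ell|\delta|^2+\sum_{i\notin E}h_i^2\ \ge\ 2\Delta^{*T}G\Delta-\Delta^{*T}G\Delta^*-2|h^*_E|\,|h| .
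$$

Since $G\Delta^*=s_0\tilde\nu$, it follows that

$$
Q(\Delta)\ge-s_0^2q-2|h_E^*|\,|h|-|h|^2/M .
$$

Here $|h|\le C\sqrt n|\nu|$ and $|h^*_E|\le Cn|E|^{1/4}\|w\|_4$. Combine both bounds on $Q$ with (6.6), (6.7) and $q\le|\nu|^2/\ell$. The quantity in the lemma is then at most $C$ times

$$
n|\nu^T\beta_0|+n|\nu|^3+\frac{n^{7/4}|\nu|\,\|w\|_4}{M^{1/2}}+\frac{n|\nu|^2+\sqrt n\,|\nu|^2\|A(Z)y\|_4^2}{M}.
$$

Lemmas 6.2 and 6.3 bound the expected supremum of this expression by $C\varepsilon_n$. ∎

**Lemma 6.5.** *Let $X$ be fixed, and put $f(\lambda)=B^{-1}\sum_jF_\infty(X,y^j)-n\operatorname{tr}A/(n-1)$. Then $\mathbb Ef^2$, $\mathbb Ef'^2$ and $\mathbb E\sup_\lambda f^2$ are at most $Cn/B$.*

*Proof.* A uniform permutation $y$ satisfies $\mathbb Eyy^T=nJ/(n-1)$, so $f$ and $f'$ are centered. Let $P$ be symmetric with $\|P\|\le C$. Exchanging $y_i$ and $y_j$ changes $y^TPy$ by at most $C\{|(Py)_i|+|(Py)_j|+1\}$. By (T4), $\operatorname{Var}(y^TPy)\le Cn$. Apply this to $P=A$ and $P=\partial_\lambda A$, and then use (T3). ∎

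### 6.3 Proofs of Theorem 3.1 and Corollary 3.1

We work on the event $Z\in\mathcal K$, and all remainders are uniform in $\lambda$. Since $|\nu|^2=O(n^{-1/2})$ and $M\to\infty$, we have $\varepsilon_n=o(\sqrt n)$.

Apply Lemma 6.4 to both losses and subtract. The terms $s^2q$ cancel, and Lemma 6.3 gives

$$
\max_y\ \mathbb E\Big[1_{\{Z\in\mathcal K\}}\sup_\lambda|D(X,y)-\bar D(\lambda)|\Big]=o(\sqrt n).
$$

Condition on the permutations and average this bound over them. The constant $\bar D(\lambda)$ cancels, so that

$$
\begin{aligned}
\frac1B\sum_jF_M(X,y^j)-F_M(X,g)&=\frac1B\sum_jF_\infty(X,y^j)-F_\infty(X,g)+o_P(\sqrt n)\\
&=V(\lambda)+o_P(\sqrt n),
\end{aligned}\tag{6.8}
$$

where $V=n\hat t-F_\infty(X,g)$. The second equality uses Lemma 6.5, (6.1) and $B\to\infty$.

The matrix $S_n$ is the same for $X$ and $Z$. So (6.1) and Lemma 6.4 give

$$
V(\lambda)=\Big\{\frac{n\operatorname{tr}A(Z)}{n-1}-F_\infty(Z,g)\Big\}+s(g)^2q+o_P(\sqrt n). \tag{6.9}
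$$

By exchangeability, the process in braces has the law of $-f$ in Lemma 6.5, with data $Z$ and $B=1$. Also $s(g)^2q\le Cn|\nu|^2$. Hence $\sup_\lambda|V|=O_P(\sqrt n)$, and (6.2) gives $T(\lambda;X)=V/\hat\sigma+o_P(1)$.

By (3.2), replacing $X$ by any $X'\in\mathcal N_k(X)$ changes the left side of (6.8) by at most $2k\bar\rho=o(\sqrt n)$. It changes $\hat\sigma$ by a factor $1+o_P(1)$, uniformly in $X'$. This proves Theorem 3.1.

For the corollary, the two selection criteria are functions of $\lambda,e_1,e_2$, and so they converge uniformly in $\lambda$ and $X'$. Hence $\hat\lambda_j\to\lambda_j$ in probability, uniformly in $X'$. The derivative of the term in braces in (6.9) has $L^2(\Lambda)$ norm $O_P(\sqrt n)$ by Lemma 6.5. The derivative of $s(g)^2q$ is $O(n|\nu|^2)=O(\sqrt n)$. Thus $T(\cdot\,;X)$ is asymptotically equicontinuous, and the corollary follows from the theorem. ∎

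### 6.4 Proof of Theorem 3.2

Suppose that $\tilde T$ exists, and pass to a subsequence on which $n/k^2\le C$. Fix $\varepsilon>0$. By fixing a suitable value of the auxiliary randomness for each $n$, we may assume that $\tilde T$ is not randomized and that the event

$$
\mathcal G=\Big\{\sup_{X'\in\mathcal N_k(X)}|\tilde T(X')-T(\lambda;X)|\le\varepsilon\Big\}
$$

has probability tending to one.

Choose compact sets $E_1\subset\mathcal G\cap\{T\le0\}$ and $E_2\subset\mathcal G\cap\{T>2\varepsilon\}$ whose probabilities tend to $1/2$ and $1-\Phi(2\varepsilon)$. We have $\tilde T\le\varepsilon$ within $k$ replacements of $E_1$, and $\tilde T>\varepsilon$ on $E_2$. Hence the Hamming distance between the two sets, counted in rows, exceeds $k$.

The function $f=\min\{\operatorname{dist}(\cdot,E_1)/k,1\}$ is $0$ on $E_1$ and $1$ on $E_2$. Resampling one row changes $f$ by at most $1/k$. It does not change $f$ at all if both matrices lie in $E_1\cup E_2$. The Efron–Stein inequality gives

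$$
\mathbb P(E_1)\mathbb P(E_2)\le\operatorname{Var}f\le\frac n{k^2}\{1-\mathbb P(E_1\cup E_2)\}.
$$

In the limit, $\{1-\Phi(2\varepsilon)\}/2\le C\{\Phi(2\varepsilon)-1/2\}$. This is false for small $\varepsilon$. ∎

### 6.5 Proof of Proposition 3.1

We work on the event $Z\in\mathcal K$, where $\|X\|^2\le Cn$. Each filtering step sets at least one more weight to zero, so there are at most $n$ steps.

We show by induction that the unreplaced rows never lose more total weight than the replaced rows. Let $U_0$ and $U_1$ be the sums of $\omega_i\tau_i$ over the unreplaced and replaced rows, and let $W_0$ and $W_1$ be their total weights. By the induction hypothesis, $W_1/W_0\le k/(n-2k)\le1/3$.

The scatter of the unreplaced rows about their own weighted mean, in the direction $v$, is at most

$$
\|X\|^2\le n\sqrt M/4\le(U_0+U_1)/4 .
$$

The displacement of that mean from the overall weighted mean contributes at most $(W_1/W_0)U_1$ to $U_0$, by the Cauchy–Schwarz inequality. Therefore

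$$
U_0\le(U_0+U_1)/4+U_1/3,
$$

which gives $U_0\le U_1$ and completes the induction. At termination, $\sum_i(1-\omega_i)\le2k$. The global minimum of the weighted objective is thus within $2k\bar\rho$ of $F_M(X',y)$.

We now have $\|S_\omega\|\le n\sqrt M$. The first step in the proof of Lemma 6.1 shows that global minimizers satisfy $\ell|\beta|^2\le n$ and $|b|\le CM^{1/4}\le M^{1/3}$. On the constraint set, the weighted sum of squared residuals is at most $CnM^{2/3}$. The residuals exceeding $M$ therefore have total weight at most $CnM^{-4/3}$. For these residuals, use

$$
(b'+\check x_i^T\delta)^2\le(1+M)b'^2+(1+1/M)(\check x_i^T\delta)^2 .
$$

Since $\sum_i\omega_i\check x_i=0$, half the second derivative in the direction $(b',\delta)$ is at least

$$
(n-2k-CnM^{-1/3})\,b'^2+(\ell-3nM^{-1/2})\,|\delta|^2\ \ge\ cn(b'^2+|\delta|^2).
$$

It is also at most $Cn\sqrt M(b'^2+|\delta|^2)$. The problem is thus strongly convex with condition number $O(\sqrt M)$, and projected gradient descent reaches accuracy one in $O(\sqrt M\log n)$ steps. ∎

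### 6.6 Proof of Theorem 4.1

**(a)** By (3.2), every $j$ with $F_M(X,y^j)\le F_M(X,g)$ is counted in (4.1). Rejection at any $X'$ therefore implies rejection by the ordinary permutation test on $X$, which has level $\alpha$.

**(b)** By (3.2), it suffices to show that, for each of the finitely many $j$,

$$
F_M(X,y^j)-F_M(X,g)>4k\bar\rho \tag{6.10}
$$

with probability tending to one, along any sequence with $|\mu|\ge\delta_n$. We work on $Z\in\mathcal K$.

The variables $F_M(\bar Z,y)$ have a common mean and are $C\sqrt n$-Lipschitz in $\bar Z$. Hence

$$
F_M(Z,y^j)-F_M(Z,g)=O_P(\sqrt n).
$$

Moreover, $s(g)\ge cn$, while $s(y^j)=O_P(\sqrt n)$ because $\mathbb Ey^jy^{jT}=nJ/(n-1)$. Passing to subsequences, we need only consider two cases.

*Case 1: $|\nu|\to0$.* Here $\varepsilon_n$, $\sqrt n$ and $k\bar\rho$ are all $o(n|\nu|^2)$, and $q\ge c|\nu|^2/n$. By Lemma 6.4, the left side of (6.10) equals

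$$
q\{s(g)^2-s(y^j)^2\}+o_P(n|\nu|^2)\ \ge\ cn|\nu|^2+o_P(n|\nu|^2).
$$

*Case 2: $|\nu|\ge\nu_0>0$.* We use $\vartheta_0$ and $s_0$ from the proof of Lemma 6.4. They depend only on $(Z,y)$, and $s_0=s+o_P(n)$ by (6.6) and Lemma 6.2.

First take $y=g$. Put $v=\nu/|\nu|$ and $\delta=(\eta/|\nu|-v^T\beta_0)v$, so that $\nu^T(\beta_0+\delta)=\eta$. Lemma 6.3 gives $v^T\beta_0=o_P(1)$. Use $\rho_M(r-h)\le\rho_M(r)-2\psi_M(r)h+h^2$ and the stationarity equations to obtain

$$
F_M(X,g)\le F_M(Z,g)-2\eta s_0+|Z\delta+\eta g|^2+\ell|\delta|^2 .
$$

For a small fixed $\eta>0$, the right side is at most $F_M(Z,g)-c'n+o_P(n)$, where $c'>0$ depends on $\nu_0$.

Next take $y=y^j$. If $L_X(\vartheta)\le n$, then $|\beta|\le C$ and $|Z\beta|\le C\sqrt n$. Put $\tau=\nu^T\beta$. The two group offsets $b+\tau g_i$ are bounded by a constant. Otherwise half the residuals of one group would be so large that, for large $M$, the loss would exceed $n$. Hence $|\tau|\le C$.

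For a fixed $\zeta>0$, let $Z^\zeta=(Z,\zeta g)$. Giving the additional column the coefficient $\tau/\zeta$ shows that

$$
F_M(X,y)\ge F_M(Z^\zeta,y)-Cn/\zeta^2 .
$$

At $(\vartheta_0,0)$, the objective for $Z^\zeta$ has value $F_M(Z,y)\le n$, and its gradient has norm $2\zeta|s_0|=o_P(n)$. Lemma 6.1 with $K=K_0+\zeta$ therefore gives

$$
F_M(Z^\zeta,y)\ge F_M(Z,y)-o_P(n).
$$

Choosing $\zeta$ large, we find that the left side of (6.10) is at least $c'n/2+o_P(n)$. Since $k\bar\rho=o(n)$, this proves (6.10).

**(c)** Let $\mathbb P_0$ be the law of $Z$. Let $\mathbb Q$ be the law of $Z+g\nu^T$, where $\nu$ has independent coordinates $\pm|\nu|/\sqrt p$ with equal probabilities and $|\nu|=(n_1n_2)^{1/2}\delta_n/n$. Then

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le\log\mathbb E_{\mathbb P_0}\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2=p\log\cosh(n|\nu|^2/p)\le Cn\delta_n^4 .
$$

Along subsequences, either $n\delta_n^2=o(\sqrt n)$ or $n\delta_n^2=o(k)$. In the first case, Pinsker's inequality gives the claim.

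In the second case we use a coupling, as in Acharya, Sun and Zhang (2018). By (T5), the two laws can be coupled so that the expected number of differing rows is at most $Cn\delta_n^2=o(k)$. With probability tending to one, the sample from $\mathbb Q$ then lies in $\mathcal N_k(Z)$. Hence $\mathbb E_{\mathbb Q}\phi\le\alpha+o(1)$. ∎

## Appendix: Technical tools

**(T1)** (Bai and Silverstein, 2010, Theorem A.44.) For $n\times p$ matrices $U$ and $V$, the spectral distribution functions of $U^TU$ and $V^TV$ differ uniformly by at most $\operatorname{rank}(U-V)/p$.

**(T2)** (Boucheron, Lugosi and Massart, 2013.) If $N$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then

$$
\operatorname{Var}f(N)\le\mathbb E|\nabla f(N)|^2,\qquad \mathbb P(|f(N)-\mathbb Ef(N)|>x)\le2e^{-x^2/(2L^2)} .
$$

For a uniform point on the unit sphere of $\mathbb R^d$, the corresponding tail bound is $2e^{-cdx^2/L^2}$.

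**(T3)** A continuously differentiable function $f$ on $\Lambda$ satisfies

$$
\sup_\Lambda f^2\le|\Lambda|^{-1}\int_\Lambda f^2+2\int_\Lambda|ff'| .
$$

**(T4)** (Diaconis and Shahshahani, 1981.) If $\pi$ is a uniform permutation of $n$ symbols and $\pi^{ij}$ is $\pi$ with entries $i$ and $j$ exchanged, then

$$
\operatorname{Var}f(\pi)\le n^{-1}\sum_{i<j}\mathbb E\{f(\pi^{ij})-f(\pi)\}^2 .
$$

**(T5)** (Marton, 1986; Boucheron, Lugosi and Massart, 2013, Chapter 8.) If $\mathbb P$ is a product of $n$ measures on $\mathbb R^p$, then any $\mathbb Q$ can be coupled with $\mathbb P$ so that the expected number of differing components is at most $\{n\,\mathrm{KL}(\mathbb Q\|\mathbb P)/2\}^{1/2}$.
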